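# A Short Regret Proof for Two-point Bandit Frank-Wolfe over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider online convex optimization over a strongly convex set when two values of each loss function can be observed. Ding and Lavaei showed that online Frank-Wolfe with line search has expected regret $O(T^{2/3})$ in this setting. Their proof rests on a lemma of Wan and Zhang, which bounds the optimality gap of a changing surrogate function by an induction with several cases. We give a self-contained proof that does not bound this gap. Each Frank-Wolfe step reduces the unsquared distance to the center of the surrogate by a fixed multiple of the squared tracking error, so the errors are controlled by one telescoping sum. The algorithm, its parameters and the assumptions are unchanged, and the resulting bound is smaller. The same argument covers high-probability regret and strongly convex losses.**

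## I. INTRODUCTION

Online gradient descent [13] projects onto the constraint set in every round, which can be expensive. Online Frank-Wolfe (OFW) [7] instead takes one Frank-Wolfe step [4] on a quadratic surrogate, at the price of $O(T^{3/4})$ regret over $T$ rounds. Wan and Zhang [10] showed that a line search improves this to $O(T^{2/3})$ on strongly convex sets. The main theorem of Ding and Lavaei [2, Theorem 1] obtains the same rate from two function values per round.

The difficult step in [2] is its Lemma 6, imported from [10, Lemma 1], which says that the surrogate gap in round $t$ is $O(t^{-2/3})$. The proof of that lemma has four parts:

1. the contraction estimate of Garber and Hazan [5], which has two step-size regimes;
2. a lower bound on the gradient norm in terms of the gap;
3. a bound on the growth of the gap between rounds, based on the stability of the surrogate minimizers;
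4. an induction on a prescribed rate, split into three cases.

Later work on delayed feedback [11] relies on the same contraction estimate. Weibel et al. [12] give a potential-based analysis of fixed-step OFW, which yields $O(T^{3/4})$ on general convex sets. Mhammedi [8] reaches $\tilde O(\sqrt T)$ on strongly convex sets, but with gradient feedback and a different algorithm, built from parameter-free learning and sleeping experts. To our knowledge, the four steps above are the simplest existing route to the theorem of [2]. This leads to the question: *Can the theorem be proved without controlling the surrogate gap in each round?*

We show that it can. Up to a constant, the surrogate is the squared distance to a slowly moving center, and we use the *unsquared* distance as a potential. The four steps are then replaced by one short geometric inequality (Lemma 2) and the triangle inequality.

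Lemma 2 and its telescoping are the contribution of this paper. The proof of the lemma starts from the midpoint construction of [5]. Halbey et al. [6] also follow an unsquared distance, in the offline problem where the set is the unit ball and the center is fixed on its boundary. Our other two ingredients are standard: the two-point gradient estimator [1], [3] and the regret bound for follow-the-regularized-leader [9]. We prove both. The results of [2] on smooth losses concern a different algorithm and are not treated here.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathcal B^d$ and $\mathcal S^d$ for the unit ball and sphere of $\mathbb R^d$. The symbol $\sim$ denotes uniform sampling, and $[x,v]$ is the segment from $x$ to $v$. Sums over $t$ run from $1$ to $T$.

## II. PRELIMINARIES

We work under the hypotheses of [2].

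**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is compact and convex, and $r\mathcal B^d\subseteq\mathcal K\subseteq R\mathcal B^d$ with $r>0$.*

**Assumption 2.** *The losses $f_1,\dots,f_T:\mathcal K\to\mathbb R$ are fixed in advance, convex and differentiable, with $\|\nabla f_t\|\le L$ on $\mathcal K$.*

In round $t$, an algorithm $\mathcal A$ plays $y_{1,t},y_{2,t}\in\mathcal K$ and observes their losses. Its regret is

$$\mathcal R_T(\mathcal A)=\sum_t\Big(\frac{f_t(y_{1,t})+f_t(y_{2,t})}{2}-f_t(x^*)\Big),$$

where $x^*$ is a fixed minimizer of $\sum_t f_t$ over $\mathcal K$.

For $0<\delta\le r$, put $\mathcal K_\delta=(1-\delta/r)\mathcal K$ and $\tilde x=(1-\delta/r)x^*$. Convexity gives $\mathcal K_\delta+\delta\mathcal B^d\subseteq\mathcal K$. The condition $\delta\le r$, implicit in [2], is assumed throughout.

### A. Linear optimization and projection

The algorithms access the set through the oracle

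$$\mathrm{LP}(g)\in\operatorname*{argmax}_{x\in\mathcal K_\delta}\langle g,x\rangle,$$

with ties broken by a fixed rule. The Euclidean projection $\Pi$ onto $\mathcal K_\delta$ appears only in the analysis. If $p=\Pi(z)$ and $y\in\mathcal K_\delta$, the optimality condition $\langle z-p,y-p\rangle\le0$ can be written in either of the forms

$$\langle z-y,p-y\rangle\ge\|y-p\|^2,\qquad \|y-z\|^2\ge\|p-z\|^2+\|y-p\|^2. \tag{1}$$

### B. The two-point gradient estimator

Let $u_1,u_2,\ldots\sim\mathcal S^d$ be independent, and let $x_t\in\mathcal K_\delta$ be determined by $u_1,\dots,u_{t-1}$. Following [1], set

$$y_{1,t}=x_t+\delta u_t,\qquad y_{2,t}=x_t-\delta u_t,\qquad g_t=\frac d{2\delta}\big(f_t(y_{1,t})-f_t(y_{2,t})\big)u_t. \tag{2}$$

Write $\bar g_t=\mathbb E[g_t\mid u_1,\dots,u_{t-1}]$.

**Lemma 1** (after [1], [3])**.** *We have $\|g_t\|\le Ld$, $\|\bar g_t\|\le L$ and, for $i=1,2$,*

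$$f_t(y_{i,t})-f_t(x^*)\le\langle\bar g_t,x_t-\tilde x\rangle+\delta L(3+R/r).$$

*Proof.* The first bound holds because $f_t$ is $L$-Lipschitz. The symmetry $u\mapsto-u$ and the divergence theorem give

$$\bar g_t=\frac d\delta\,\mathbb E_{u\sim\mathcal S^d}[f_t(x_t+\delta u)u]=\mathbb E_{w\sim\mathcal B^d}[\nabla f_t(x_t+\delta w)],$$

so $\|\bar g_t\|\le L$. For $w\in\mathcal B^d$, convexity gives

$$f_t(x_t+\delta w)-f_t(\tilde x+\delta w)\le\langle\nabla f_t(x_t+\delta w),x_t-\tilde x\rangle. \tag{3}$$

The two points on the left lie within $2\delta$ of $y_{i,t}$ and within $\delta(1+R/r)$ of $x^*$, respectively. Replace them by $y_{i,t}$ and $x^*$ using the Lipschitz bound, and average over $w$. □

## III. A SHORT REGRET ANALYSIS FOR STRONGLY CONVEX SETS

**Definition 1** ([5])**.** *For $\alpha>0$, a convex set is $\alpha$-strongly convex if it contains $\theta x+(1-\theta)y+\frac\alpha2\theta(1-\theta)\|x-y\|^2u$ for all points $x,y$ of the set, all $\theta\in[0,1]$ and all $u\in\mathcal S^d$.*

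Scaling a set by $c\in(0,1]$ changes its constant $\alpha$ to $\alpha/c\ge\alpha$, and a single point satisfies the definition trivially. Hence $\mathcal K_\delta$ is $\alpha$-strongly convex whenever $\mathcal K$ is.

### A. Two-point feedback and convex losses

The algorithm of [2] uses the surrogate

$$F_t(x)=\eta\sum_{\tau<t}\langle g_\tau,x\rangle+\|x-x_1\|^2.$$

**Algorithm $\mathcal A_1$** ([2]). Choose $x_1\in\mathcal K_\delta$. For $t=1,\dots,T$:

1. Play $y_{1,t},y_{2,t}$ and form $g_t$ as in (2).
2. Set $v_t=\mathrm{LP}(-\nabla F_t(x_t))$.
3. Choose $\sigma_t\in[0,1]$ to minimize $\sigma\langle\nabla F_t(x_t),v_t-x_t\rangle+\sigma^2\|v_t-x_t\|^2$.
4. Set $x_{t+1}=x_t+\sigma_t(v_t-x_t)$.

**Theorem 1.** *Let $\mathcal K$ be $\alpha$-strongly convex, and run $\mathcal A_1$ with $\eta=\frac{R}{Ld(T+2)^{2/3}}$ and $\delta=T^{-1}$. Then $\mathbb E[\mathcal R_T(\mathcal A_1)]\le B_T$, where*

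$$B_T=3L+\frac{LR}r+\frac14RLd(T+2)^{1/3}+4RLd(T+2)^{2/3}+L\sqrt{\frac{8R}\alpha}\,(T+2)^{2/3}.$$

*In particular, with $C=\max\big(16R^2,\frac{4096}{3\alpha^2}\big)$, the bound of [2, Theorem 1] holds:*

$$\mathbb E[\mathcal R_T(\mathcal A_1)]\le3L+\frac{LR}r+RLd(T+2)^{1/3}+4RLd(T+2)^{2/3}+\frac32L\sqrt C\,(T+2)^{2/3}. \tag{4}$$

We first describe the algorithm geometrically. Define

$$z_t=x_1-\frac\eta2\sum_{\tau<t}g_\tau,\qquad p_t=\Pi(z_t).$$

Then $F_t(x)$ equals $\|x-z_t\|^2$ plus a constant. So $p_t$ minimizes $F_t$ over $\mathcal K_\delta$, the point $v_t$ maximizes $\langle z_t-x_t,\cdot\rangle$ over $\mathcal K_\delta$, and $x_{t+1}$ is the point of $[x_t,v_t]$ nearest to $z_t$. We call $\|x_t-p_t\|$ the tracking error.

The proof needs two lemmas. The first is the only place where the strong convexity of the set is used.

**Lemma 2.** *Suppose that $\mathcal K_\delta$ is $\alpha$-strongly convex. Let $x\in\mathcal K_\delta$, $z\in\mathbb R^d$ and $p=\Pi(z)$. Let $v$ maximize $\langle z-x,\cdot\rangle$ over $\mathcal K_\delta$, and let $x^+$ be the point of $[x,v]$ nearest to $z$. Then*

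$$\|x^+-z\|\le\|x-z\|-\frac\alpha{16}\|x-p\|^2.$$

*Proof.* Put $s=\|x-z\|$ and $s_+=\|x^+-z\|$. We may assume $s>0$, since otherwise $x=z=p=x^+$. Let $\gamma=\langle z-x,v-x\rangle$ and $\kappa=\alpha s/4$.

For every $y\in\mathcal K_\delta$, the point $\frac{x+y}2+\frac\alpha8\|y-x\|^2\frac{z-x}s$ lies in $\mathcal K_\delta$. Comparing it with the maximizer $v$ gives

$$2\gamma\ge\langle z-x,y-x\rangle+\kappa\|y-x\|^2.$$

Taking $y=v$, and then $y=p$ together with (1), we obtain

$$\gamma\ge\kappa\|v-x\|^2,\qquad 2\gamma\ge(1+\kappa)\|x-p\|^2.$$

Let $\sigma=\kappa/(1+\kappa)$, so that $0<\sigma\le\min(1,\kappa)$. The point $x^+$ is at least as close to $z$ as $x+\sigma(v-x)$ is. Therefore

$$2s(s-s_+)\ \ge\ s^2-s_+^2\ \ge\ 2\sigma\gamma-\sigma^2\|v-x\|^2\ \ge\ \sigma\gamma\ \ge\ \frac\kappa2\|x-p\|^2.$$

Divide by $2s$. □

The second lemma is the usual bound for follow-the-regularized-leader.

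**Lemma 3** (see [9])**.** *For every $y\in\mathcal K_\delta$,*

$$\sum_t\langle g_t,p_t-y\rangle\le\frac{\|y-x_1\|^2}\eta+\frac\eta4\sum_t\|g_t\|^2.$$

*Proof.* By (1) and completion of the square,

$$\begin{aligned}F_{t+1}(p_{t+1})&\ge F_t(p_t)+\|p_{t+1}-p_t\|^2+\eta\langle g_t,p_{t+1}\rangle\\&\ge F_t(p_t)+\eta\langle g_t,p_t\rangle-\frac{\eta^2}4\|g_t\|^2.\end{aligned}$$

Sum over $t$, and use $F_1(p_1)=0$ and $F_{T+1}(p_{T+1})\le F_{T+1}(y)$. □

*Proof of Theorem 1.* The center moves by $\|z_{t+1}-z_t\|\le\eta Ld/2$. Lemma 2 and the triangle inequality thus give

$$\|x_{t+1}-z_{t+1}\|\le\|x_t-z_t\|-\frac\alpha{16}\|x_t-p_t\|^2+\frac{\eta Ld}2.$$

Since $x_1=z_1$, summing yields $\sum_t\|x_t-p_t\|^2\le8\eta LdT/\alpha$. By the Cauchy-Schwarz inequality,

$$\sum_t\|x_t-p_t\|\le T\sqrt{8\eta Ld/\alpha}. \tag{5}$$

Now set $Z_t=\langle\bar g_t-g_t,p_t-\tilde x\rangle$. Since $\|\bar g_t\|\le L$,

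$$\langle\bar g_t,x_t-\tilde x\rangle\le L\|x_t-p_t\|+\langle g_t,p_t-\tilde x\rangle+Z_t. \tag{6}$$

Insert (6) into Lemma 1 and sum over $t$. By (5) and Lemma 3 with $y=\tilde x$,

$$\begin{aligned}\mathcal R_T(\mathcal A_1)&\le\delta LT\Big(3+\frac Rr\Big)+\frac{\eta L^2d^2T}4+\frac{4R^2}\eta+LT\sqrt{\frac{8\eta Ld}\alpha}+\sum_tZ_t\\&\le B_T+\sum_tZ_t,\end{aligned} \tag{7}$$

where the last line substitutes $\eta$ and $\delta$ and uses $T\le T+2$. The point $p_t$ is determined by $u_1,\dots,u_{t-1}$, so $\mathbb E[Z_t\mid u_1,\dots,u_{t-1}]=0$. Taking expectations proves the first claim.

Finally, a maximum of two positive numbers is at least their geometric mean, so $C\ge256R/(\sqrt3\,\alpha)\ge128R/\alpha$. Hence $\sqrt{8R/\alpha}\le\sqrt C/4$, which gives (4). □

The proof of Lemma 2 shows why the unsquared distance is the convenient potential. The guaranteed decrease of $s^2$ is proportional to $s$, which is half the gradient norm of the surrogate. In [10] this norm has to be bounded from below by means of the gap. In passing from $s^2$ to $s$, it cancels. As a by-product, the bound depends on the curvature through $\sqrt{R/\alpha}$ instead of $1/\alpha$.

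**Remark 1.** *The bound (4) is insensitive to two conventions.*

*(a) The proofs in [2] shrink $\mathcal K$ by $1-\delta/r$, as we do, while the notation paragraph there uses $1-\delta$. The latter keeps the queries feasible when $r\ge1$. It changes $LR/r$ to $LR$ in $B_T$, and (4) still follows because its last term has slack at least $\frac54L\sqrt C\ge5LR$.*

*(b) In [10], the step in round $t$ already uses the newest gradient, so it aims at $z_{t+1}$. The same telescoping then proves (5) with $p_{t+1}$ in place of $p_t$. Since $\|p_{t+1}-p_t\|\le\eta Ld/2$, this adds at most $\frac12RL(T+2)^{1/3}$ to $B_T$, and (4) again holds.*

Inequality (7) holds for every outcome of the sampling. It therefore also gives the following bound, which implies [2, Theorem 2].

**Theorem 2.** *In the setting of Theorem 1, for every $\xi\in(0,1)$, with probability at least $1-\xi$,*

$$\mathcal R_T(\mathcal A_1)\le B_T+2(L+Ld)R\sqrt{2T\log(1/\xi)}.$$

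*Proof.* The Hoeffding-Azuma inequality states that martingale differences with $|Z_t|\le b$ satisfy $\sum_tZ_t\le b\sqrt{2T\log(1/\xi)}$ with probability at least $1-\xi$. Apply it in (7) with $b=2(L+Ld)R$. □

### B. Two-point feedback and strongly convex losses

Lemma 2 also applies to the second algorithm of [2]. Suppose that each loss is $\lambda$-strongly convex for some $\lambda>0$, that is,

$$f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\lambda2\|y-x\|^2\qquad\text{for all }x,y\in\mathcal K.$$

**Algorithm $\mathcal A_2$** ([2]). Run $\mathcal A_1$ with $F_t$ replaced by

$$\tilde F_t(x)=\sum_{\tau<t}\Big(\langle g_\tau,x\rangle+\frac\lambda2\|x-x_\tau\|^2\Big),$$

and with $\sigma^2$ in step 3 replaced by $\sigma^2\lambda t/2$.

**Theorem 3.** *Let $\mathcal K$ be $\alpha$-strongly convex, let the losses be $\lambda$-strongly convex, and take $\delta=T^{-1}$. Then*

$$\mathbb E[\mathcal R_T(\mathcal A_2)]\le3L+\frac{LR}r+8L\sqrt{\frac{LdT}{\alpha\lambda}}+\frac{L^2d^2}{2\lambda}(1+\log T).$$

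*For every $\xi\in(0,1)$, with probability at least $1-\xi$, the regret exceeds the right-hand side by at most $2(L+Ld)R\sqrt{2T\log(1/\xi)}$.*

This recovers the $O(\sqrt T)$ rates of [2, Theorems 3 and 4]. The proof is in the appendix.

## IV. CONCLUSION

We proved the $O(T^{2/3})$ regret bound of Ding and Lavaei for their algorithm and parameters, with smaller constants. On a strongly convex set, a Frank-Wolfe step toward a point reduces the distance to that point by a fixed multiple of the squared distance to its projection. The total squared tracking error is therefore at most $16/\alpha$ times the length of the path of the surrogate's center. The regret analysis needs only this total, so no per-round estimate of the surrogate gap is required.

## APPENDIX

*Proof of Theorem 3.* Let $H_t(x)=\tilde F_t(x)+\frac\lambda2\|x-x_t\|^2$, and redefine

$$z_t=\frac1t\Big(\sum_{\tau\le t}x_\tau-\frac1\lambda\sum_{\tau<t}g_\tau\Big),\qquad p_t=\Pi(z_t).$$

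Then $H_t(x)$ equals $\frac{\lambda t}2\|x-z_t\|^2$ plus a constant, and $\nabla H_t(x_t)=\nabla\tilde F_t(x_t)$. The update of $\mathcal A_2$ is therefore exactly the step of Lemma 2 with $x=x_t$ and $z=z_t$.

Put $s_t=\|x_t-z_t\|$ and $e_t=\|x_t-p_t\|$. We have $s_1=0$ and

$$(t+1)(z_{t+1}-x_{t+1})=t(z_t-x_{t+1})-g_t/\lambda.$$

Take norms, apply Lemma 2 and divide by $\sqrt t$. Since $(t+1)/\sqrt t\ge\sqrt{t+1}$,

$$\sqrt{t+1}\,s_{t+1}\le\sqrt t\,s_t-\frac\alpha{16}\sqrt t\,e_t^2+\frac{Ld}{\lambda\sqrt t}.$$

Summing and using $\sum_tt^{-1/2}\le2\sqrt T$ gives $\sum_t\sqrt t\,e_t^2\le32Ld\sqrt T/(\alpha\lambda)$. Hence

$$\sum_te_t\le\Big(\sum_t\sqrt t\,e_t^2\Big)^{1/2}\Big(\sum_tt^{-1/2}\Big)^{1/2}\le8\sqrt{\frac{LdT}{\alpha\lambda}}. \tag{8}$$

Next, let $m_t=\min_{\mathcal K_\delta}\tilde F_t$, so that $m_1=0$ and $H_t(p_t)\ge m_t$. For every $y\in\mathcal K_\delta$, (1) gives

$$\begin{aligned}\tilde F_{t+1}(y)=H_t(y)+\langle g_t,y\rangle&\ge m_t+\frac{\lambda t}2\|y-p_t\|^2+\langle g_t,y\rangle\\&\ge m_t+\langle g_t,p_t\rangle-\frac{L^2d^2}{2\lambda t}.\end{aligned}$$

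Minimize over $y$, sum over $t$ and use $m_{T+1}\le\tilde F_{T+1}(\tilde x)$ to get

$$\sum_t\Big(\langle g_t,p_t-\tilde x\rangle-\frac\lambda2\|x_t-\tilde x\|^2\Big)\le\frac{L^2d^2}{2\lambda}(1+\log T). \tag{9}$$

Strong convexity of $f_t$ allows us to subtract $\frac\lambda2\|x_t-\tilde x\|^2$ from the right-hand side of (3), and hence from the bound of Lemma 1. Define $Z_t$ as before, with the new $p_t$. Combining this form of Lemma 1 with (6), (8) and (9) yields

$$\mathcal R_T(\mathcal A_2)\le3L+\frac{LR}r+8L\sqrt{\frac{LdT}{\alpha\lambda}}+\frac{L^2d^2}{2\lambda}(1+\log T)+\sum_tZ_t.$$

The point $p_t$ is again determined by $u_1,\dots,u_{t-1}$, so the $Z_t$ are martingale differences with $|Z_t|\le2(L+Ld)R$. Taking expectations proves the first claim, and the Hoeffding-Azuma inequality proves the second. □
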